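# Online Piecewise Optimization under Analytic Noise: Square-Root Bandit Regret in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online optimization of piecewise-structured rewards over $[0,1]^d$ against an adaptive smoothed adversary, a model for pricing, contract design and algorithm configuration. Under the usual bounded-density assumption, the general bandit regret bound is $\tilde O(T^{(d+1)/(d+2)})$. For $d\ge2$, the general algorithms with $\tilde O(\sqrt T)$ regret need richer feedback and time polynomial in $T$ per round.

We show that both costs disappear when instances are perturbed by Gaussian or other analytic noise. For every bounded semi-algebraic family of rewards, in every fixed dimension, we give a learner that sees only its own payoff, has regret $O(\sqrt T\log^{3d+1}T)$, and uses polylogarithmic time and memory per round. The main step is an approximation theorem for integrals over semi-algebraic families.

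We also prove a converse. Among noise classes defined by bounds on derivatives of the density, bandit regret $T^{1/2+o(1)}$ is attainable for all such families exactly when derivatives of every order are bounded.

## 1 Introduction

A seller posting prices, a principal offering contracts and an engineer tuning an algorithm all face a similar problem. They repeatedly choose a few real parameters, and their payoff jumps whenever a buyer, an agent or a comparison inside the algorithm changes its decision. Against worst-case jumps, regret is linear. The standard remedy is smoothed analysis, in which the adversary's instance is drawn from a distribution of bounded density [GR16, CK17, BDV18].

In one dimension, with piecewise-constant rewards and full information, Cohen-Addad and Kanade [CK17] obtain $\tilde O(\sqrt T)$ regret in logarithmic time per round. Extending this guarantee has met two obstacles. The first is computational: after $t$ rounds, the cumulative reward can have order $t^d$ pieces. Mirfakhar, Balcan and Beyhaghi [MBB26] address this with a data structure for proportional sampling. Its cost is polynomial in $T$ outside the random-order model, and their full-information learner permits new discontinuities in only one direction. The second obstacle is statistical: if the learner sees only its own payoff, the general regret bound is $\tilde O(T^{(d+1)/(d+2)})$ [BDV18].

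We show that both obstacles come from describing the noise by a density bound alone. Such a bound lets the adversary hide a hard problem in small, rapid oscillations of the density. Gaussian perturbations, with which smoothed analysis began [ST04], do not allow this. Our contributions are the following.

- **Near-optimal regret in polylogarithmic time.** For every bounded semi-algebraic reward family under analytic noise, bandit feedback suffices for regret $O(\sqrt T\log^{3d+1}T)$ with polylogarithmic time and memory per round. Boundaries may be curved, the adversary may react to the learner, and no Lipschitz or dispersion condition is needed. (Theorem 6.1)

- **Explicit bounds for hyperplane boundaries.** For piecewise-polynomial rewards with arbitrary hyperplane directions and Gaussian offsets, the bounds are also polynomial in the number of hyperplanes, the degree and the inverse noise level. This covers item pricing and contract design. (Theorem 6.2)

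- **Necessity of smooth noise.** If only $r$ derivatives of the density are bounded, bandit regret is $\Omega(T^{1/2+1/(4r+6)})$. Under the Exponential Time Hypothesis, even full information then does not give $\tilde O(\sqrt T)$ regret in polylogarithmic time in all dimensions. (Theorem 6.3 and Corollary 6.4)

Theorem 6.1 concerns the dependence on $T$. Its exponents depend only on $d$, but its constant factors depend on the reward family, including the instance size, and we do not estimate them.

### 1.1 Overview of Results and Techniques

**Learning the Mean Reward.** Uniformly over actions, the cumulative reward exceeds the sum of its conditional means by only $O(\sqrt{T\log T})$. The learner can therefore compete with the means, and it never stores a discontinuity.

**Mean Rewards Can Be Singular.** Analytic noise does not make the mean reward analytic. For uniform $y$, the reward $\mathbf 1[y_1y_2\le|x-\frac12|]$ has mean $s-s\log s$, where $s=|x-\frac12|$. The reward $\mathbf 1[yx_2\le x_1]$ has mean $\min(1,x_1/x_2)$, which is discontinuous at the origin. However, the singularities lie on a set determined by the reward family, and the adversary cannot move them.

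**Polynomial Atlases.** Using resolution of singularities, we construct $O(\log^dT)$ curved charts that shrink toward this set. On each chart, every mean reward is close to a holomorphic function of size $\exp(O(\log^2T))$. This weak bound is enough, because the degree needed for polynomial approximation is only logarithmic in it.

**Sampling over an Atlas.** What remains is a linear bandit problem of polylogarithmic dimension. We solve it with a log-determinant regularizer. Computing the sampling distribution reduces to maximizing polynomials in $d$ variables, which takes polynomial time for fixed $d$.

**Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the approximation theorem, Section 5 gives the algorithm, and Section 6 states the learning guarantees and lower bounds. All proofs are in the appendix.

## 2 Related Work

Online algorithm selection under smoothing was introduced by Gupta and Roughgarden [GR16]. Cohen-Addad and Kanade [CK17] asked whether their fast algorithm extends beyond piecewise-constant rewards. Balcan, Dick and Vitercik [BDV18] handled all dimensions through dispersion. Balcan, Dick and Pegden [BDP20] recovered $\tilde O(\sqrt T)$ regret under semi-bandit feedback, which reveals the whole piece containing the action. Haghtalab, Roughgarden and Shetty [HRS24] treated adaptive smoothed adversaries. These guarantees require only bounded densities or dispersion. Our assumption is stronger, and Theorem 6.3 shows that a stronger assumption is needed.

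Our starting point is [MBB26]. Their Theorem 6.2 asserts $\tilde O(T^{2/3})$ bandit regret with polylogarithmic time in every dimension under bounded densities. Its proof uses a variance term $\eta T/\mu$ for a grid with $\mu^{-d}$ cells, where the standard estimate is $\eta T/\mu^d$. Our Theorem 6.3(b) shows that these two guarantees cannot hold together in all dimensions unless the randomized Exponential Time Hypothesis fails. We use no result of that paper.

Smoother noise is known to improve regret in stochastic contextual pricing [FGY24]. Adversarial kernel bandits have $\tilde O(\sqrt T)$ regret for the squared-exponential kernel [CPB19, Iwa26, ZQSJ26]. Those results do not cover the singular mean rewards above, and the recent algorithms work on a discretization of size polynomial in $T$. If running time is ignored, expanding the density in polynomials and applying a linear bandit algorithm already gives $\tilde O(\sqrt T)$ regret, with a logarithmic exponent that grows with the instance dimension. Theorem 6.1 adds the polylogarithmic running time and an exponent that depends only on the number of parameters.

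Our bandit routine adapts the log-determinant method of Zimmert and Lattimore [ZL22] (see also [LWZ23]), with a bonus in the style of [BDH+08]. Oracle-efficient linear bandits appear in [IHS+19]. We include a full analysis because we need an adaptive adversary, approximate linearity and polylogarithmic time together.

Our charts are doubling charts in Yomdin's sense. Their construction by resolution of singularities follows Cluckers, Friedland and Yomdin [CFY19]; see also [BN19]. Continuation and growth of integrals over algebraic families go back to Nilsson [Nil65], and their real structure was described in [CLR00]. We prove a quantitative statement that is uniform over all polynomial integrands of a given degree.

## 3 Model: Online Optimization of Smoothed Semi-algebraic Rewards

A set is *semi-algebraic* if it is a finite Boolean combination of polynomial inequalities. A map is semi-algebraic if its graph is. A *reward family* is a known, possibly discontinuous, semi-algebraic map
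$$u=(u_1,\dots,u_J):[0,1]^d\times[0,1]^n\to[0,1]^J .$$
Its first argument is the action and its second is the instance. Round $t=1,\dots,T$ proceeds as follows.

1. **Instance Selection.** Knowing the entire past, the adversary chooses a density $p_t$ on $[0,1]^n$ and coefficients $v_t\in\mathbb R^J$ with $\|v_t\|_1\le1$. Simultaneously, the learner chooses $x_t\in[0,1]^d$.
2. **Reward Assignment.** Nature draws $y_t\sim p_t$. The reward function is $h_t(x)=\langle v_t,u(x,y_t)\rangle$, and the learner observes only $h_t(x_t)$.

We measure regret against the best action for the realized sequence:
$$\operatorname{Regret}(T)=\mathbb E\Big[\sup_x\sum_th_t(x)-\sum_th_t(x_t)\Big].$$
Write $\mathbb E_t$ for expectation given the past and the adversary's choice in round $t$. The *mean reward* is $f_t(x)=\mathbb E_th_t(x)$.

The fixed-direction model of [MBB26], with bounded coefficients chosen before the draw, is a special case. There $y$ lists the offsets of the hyperplanes, and each $u_j$ is a monomial times the indicator of a region. The model also contains every bounded utility computed from $(x,y)$ by a bounded number of arithmetic operations and comparisons.

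**Smoothed Adversarial Models.** A density is *$(\sigma,r)$-smooth* if it is $C^r$ and its partial derivatives of orders $0,\dots,r$ are bounded by $\sigma$. The case $r=0$ is the usual density bound.

An adversary is *$(\sigma,D)$-regular* if each $p_t$ is at most $\sigma$ and is uniformly within $1/T$ of a polynomial of degree at most $D$ in each variable. Two cases matter.

- *Analytic noise.* The densities extend holomorphically, with a common bound, to a common complex neighborhood of the cube. Then $D=O(\log T)$ by Bernstein's approximation theorem. An example is an adversarial point of the cube plus Gaussian noise of fixed variance, conditioned to stay in the cube.
- *$(\sigma,r)$-smooth noise with $r\ge1$.* Then $D=O(T^{1/r})$ by Jackson's theorem.

**Remark.** Running time counts bit operations, with one exception: evaluating a fixed semi-algebraic map or predicate counts as one step. Such evaluations are used only to list the charts and to output the action.

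## 4 Our Framework: Polynomial Atlases

We reparametrize the action space so that all possible mean rewards become nearly polynomial at once. For a polynomial $Q$, let $\|Q\|$ be its maximum absolute value on the unit cube.

**Theorem 4.1 (Polynomial Atlas).** *For every reward family $u$ there is a constant $C$ with the following property. For each $\delta\in(0,\frac12)$ there are $A\le C\log^d(1/\delta)$ maps $\chi_1,\dots,\chi_A:[-1,1]^d\to[0,1]^d$ such that:*

*(a) For every $x\in[0,1]^d$ there are $a$ and $\theta$ with $\int|u_j(x,y)-u_j(\chi_a(\theta),y)|\,dy\le\delta$ for all $j$.*

*(b) For all $a,j$ and every real polynomial $Q$ of degree at most $D$ in each variable, $D\ge1$, the function*
$$\theta\mapsto\int_{[0,1]^n}u_j(\chi_a(\theta),y)\,Q(y)\,dy$$
*is uniformly within $\delta\|Q\|$ of a polynomial of degree less than $CD\log(1/\delta)$ in each variable.*

*(c) Each $\chi_a$ is a rational affine map followed by one of finitely many semi-algebraic maps that depend only on $u$. The list can be computed in time polylogarithmic in $1/\delta$.*

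Part (a) holds for every action, including those on the singular set. This is why no dispersion condition is needed.

## 5 Online Sampling over an Atlas

Let $Z=[A]\times[-1,1]^d$. Let $\mathcal P$ be the space of functions on $Z$ that are, on each of the $A$ cubes, polynomials of degree less than $K$ in each variable. Its dimension is $N=AK^d$. Let $\phi:Z\to\mathbb R^N$ list its monomial basis, and choose $e\in\mathbb R^N$ with $\langle e,\phi\rangle\equiv1$.

For a distribution $\pi$ on $Z$, put $V(\pi)=\mathbb E_\pi\phi\phi^\top$. Let $\mu$ be uniform on the grid of spacing $1/K^2$ in $Z$. Set
$$L=4^dN,\qquad \eta=1/\lceil\sqrt T\rceil,\qquad\gamma=L\eta,\qquad\beta=\eta/L .$$

**Algorithm 1.** If $\gamma>1/64$, play arbitrarily. Otherwise, in round $t$:

1. **Design.** Among distributions $\pi_t=(1-\gamma)\pi+\gamma\mu$, find a finitely supported one for which $V_t=V(\pi_t)$ maximizes, up to an additive $T^{-2}$,
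$$\Psi_t(V)=\eta\sum_{s<t}\langle G_s,V\rangle+\log\det V .$$
2. **Sampling.** Draw $z_t\sim\pi_t$, play it, and observe the payoff $R_t$.
3. **Update.** With $\operatorname{sym}(B)=(B+B^\top)/2$, set
$$G_t=R_t\operatorname{sym}\big(V_t^{-1}\phi(z_t)e^\top\big)+\beta V_t^{-1}.$$

**Theorem 5.1.** *Suppose that playing $z$ in round $t$ gives a payoff in $[-1,1]$ with conditional mean $F_t(z)$. Suppose that $F_t$, which may depend on the past, is uniformly within $2/T$ of some $q_t\in\mathcal P$. Then Algorithm 1 satisfies*
$$\mathbb E\Big[\sup_{z\in Z}\sum_tF_t(z)-\sum_tR_t\Big]=O_d(N\sqrt T\log T).$$
*For fixed $d$, its time and memory per round are polynomial in $N$ and $\log T$.*

## 6 Efficient Adversarial Online Learning

Running Algorithm 1 on the atlas gives our main result.

**Theorem 6.1 (Bandit Regret and Time Complexity).** *Fix a reward family $u$ and $\sigma\ge1$. There is a learner that, given $T$ and $D\ge1$, has bandit regret*
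$$O\big((D\log^2T)^d\sqrt T\log T\big)$$
*against every adaptive $(\sigma,D)$-regular adversary. Its time and memory per round are $O((D\log T)^{c})$, where $c$ depends only on $d$.*

*In particular, under analytic noise the regret is $O(\sqrt T\log^{3d+1}T)$, and time and memory are polylogarithmic in $T$.*

The factor $\sqrt T$ is unavoidable, since the model contains prediction with two experts.

**Gaussian Offsets.** For hyperplane boundaries one chart suffices, and the directions need not be perturbed. In the *Gaussian offset model*, the adversary chooses in each round:

- an affine map $s_t:\mathbb R^d\to\mathbb R^k$ whose coordinates have gradients of norm at most $1$;
- at most $\kappa$ hyperplanes in $\mathbb R^k$;
- for each cell of their arrangement, a polynomial in $x$ of degree at most $q$ whose coefficients have $\ell_1$-norm at most $1$.

Nature draws $g_t\sim\mathcal N(0,\sigma^{-2}I_k)$. The reward $h_t(x)$ is the value at $x$ of the polynomial attached to the cell containing $s_t(x)+g_t$.

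**Theorem 6.2 (Explicit Bounds).** *In the Gaussian offset model there is a learner with bandit regret*
$$O_d\big((q+k\sigma^2+\log T)^d\sqrt T\log(\kappa T)\big).$$
*For fixed $d$, its time and memory per round are polynomial in $q,k,\sigma$ and $\log T$. The same holds if it observes only an unbiased estimate of $h_t(x_t)$ with values in $[-1,1]$.*

After rescaling rewards, this includes the following problems.

- *Arbitrary partitions by $k$ hyperplanes with perturbed offsets.* Use the coordinate hyperplanes of $\mathbb R^k$.
- *Pricing $d$ items.* The buyer has an arbitrary valuation over bundles plus an additive Gaussian shock for each item. Here $k=d$ and $\kappa\le4^d$.
- *Contract design with $d$ outcomes.* The agent has $k$ actions with perturbed costs, and $\kappa\le k^2$. Without smoothing, and with an unrestricted action set, regret is $\Omega(T^{1-1/(d+2)})$ [ZBY+23].

**Necessity of Smooth Noise.** Neither guarantee survives when only finitely many derivatives are controlled.

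**Theorem 6.3 (Lower Bounds).** *Fix $r\ge0$. Consider piecewise-constant rewards with at most two axis-parallel discontinuities per round, generated by an oblivious adversary with $(2,r)$-smooth densities.*

*(a) Already for $d=1$, every bandit learner has worst-case regret $\Omega(T^{(r+2)/(2r+3)})$.*

*(b) Suppose a full-information learner in dimension $d\ge2$ has regret $O(T^{1-a})$ and total time $O(T^{1+b})$, where $a>0$ and $b\ge0$. Then $d$-Clique on $M$ vertices has a randomized algorithm with time $\tilde O(M^{(2r+4)(1+b)/a})$.*

Under the randomized Exponential Time Hypothesis, the exponent of $d$-Clique is unbounded in $d$ [CHKX06]. Hence no pair $(a,b)$ works in all dimensions.

**Corollary 6.4 (Characterization).** *Let $2\le\sigma_0\le\sigma_1\le\dots\le\infty$ with $\sigma_0<\infty$. Allow the adversary all densities that are $(\sigma_r,r)$-smooth for each $r$ with $\sigma_r<\infty$. The following are equivalent.*

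1. *Every $\sigma_r$ is finite.*
2. *Every reward family admits bandit regret $T^{1/2+o(1)}$.*
3. *Every reward family admits this regret with $T^{o(1)}$ time and memory per round.*

# Appendix

**Roadmap to the Appendix**

- Appendix A constructs the atlas. Its main step is the continuation bound of Lemma A.2.
- Appendix B analyzes the regret and running time of Algorithm 1.
- Appendix C derives the two learning guarantees.
- Appendix D proves the lower bounds and the characterization.

## A Polynomial Atlases: Proof of Theorem 4.1

### A.1 Conventions and Tools

The letter $C$ denotes constants that depend only on the fixed semi-algebraic data and may change from line to line. A set has *complexity at most $\kappa$* if it is defined using at most $\kappa$ polynomials of degree at most $\kappa$. The complexity of a map or path is that of its graph. We identify $\mathbb C$ with $\mathbb R^2$ and use the following standard facts.

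- **(F1)** Boolean operations, projections and taking connected components preserve bounded complexity. An $m$-dimensional semi-algebraic set is a finite union of semi-algebraic images of cubes $(0,1)^{m'}$ with $m'\le m$. Semi-algebraic maps do not increase dimension. [BCR98, Chapter 2]
- **(F2)** A positive semi-algebraic function of $\varepsilon\in(0,1)$ is at least $\varepsilon^C$ for all small $\varepsilon$. [BCR98, §2.6]
- **(F3)** (Hardt triviality.) Consider triples consisting of a subset of $\mathbb R^3$ and two of its subsets, all of complexity at most $\kappa$. They fall into finitely many classes, and each triple is carried to a fixed representative of its class by a homeomorphism of complexity $O_\kappa(1)$. [BCR98, Theorem 9.3.2]
- **(F4)** Any $M$ polynomials of bounded degree on $\mathbb R^d$ realize $O(M^d)$ sign patterns [BPR06]. The zero set of a nonzero polynomial of bounded degree meets an $O(\varepsilon)$ fraction of the cubes in the $\varepsilon$-grid on a unit cube [Won93].
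- **(F5)** (Resolution of singularities.) For a nonzero real polynomial $\Delta$ on $\mathbb R^m$, there is a proper regular map $\Pi$ from a nonsingular $m$-dimensional real algebraic variety onto $\mathbb R^m$ such that, in suitable local algebraic coordinates at each point, $\Delta\circ\Pi$ is a monomial times a nonvanishing function. [Hir64]

Call an open grid cube *mixed* for a set if it meets both the set and its complement. By (F4), the mixed cubes of a set of bounded complexity have total volume $O(\varepsilon)$.

Let $\mathbb D=\{\theta\in\mathbb C^m:|\theta_i|<2\text{ for all }i\}$. Suppose $g$ is holomorphic on $\mathbb D$ with $|g|\le B$. By Cauchy's estimates, truncating its Taylor series to degree less than $K$ in each variable gives, on $[-1,1]^m$, an error of at most
$$m2^m2^{-K}B.\tag{1}$$

### A.2 Grouping Actions

**Lemma A.1.** *Let $1/\varepsilon\ge2$ be an integer. The actions can be partitioned into at most $\varepsilon^{-C}$ classes. Each class has a function $w:[0,1]^n\to[0,1]$ with $\int w\le C\varepsilon$ such that $|u_j(x,y)-u_j(x',y)|\le w(y)$ for all $x,x'$ in the class and all $j,y$.*

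*Proof.* Consider the subgraphs $\{(y,s):0\le s\le u_j(x,y)\}\subset[0,1]^{n+1}$. Classify $x$ by recording, for each $j$ and each open $\varepsilon$-grid cube, whether the cube is inside, outside or mixed. These are $O(\varepsilon^{-n-1})$ conditions on $x$ of bounded complexity, so (F4) bounds the number of classes.

For a class, let $w(y)$ be the maximum over $j$ of the length of the part of $\{y\}\times[0,1]$ that lies in mixed cubes. Put $w=1$ on the grid hyperplanes. Two subgraphs from the same class agree on every cube that is not mixed, which gives the pointwise bound. Mixed cubes have total volume $O(\varepsilon)$, which bounds $\int w$. ∎

### A.3 Analytic Continuation of Truncated Integrals

For a polynomial $P$, define the complex domain
$$\Omega(P,\rho)=\{w:\|w\|_\infty<1/\rho,\ |P(w)|>\rho\}.$$
Call a real-analytic function on the real points of such a domain *$B$-controlled* if it has two properties:

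- each of its germs continues analytically along every path in the domain;
- continuation along a semi-algebraic path of complexity at most $\kappa$ ends with a value of modulus at most $C_\kappa B$.

Here $C_\kappa$ may depend on $\kappa$ and the fixed data, but not on $\rho$ or the integrand.

**Lemma A.2.** *Let $S_1,\dots,S_J\subset\mathbb R^m\times[0,1]^\ell$ be semi-algebraic. There is a nonzero real polynomial $\Delta(x)$, divisible by each $x_i(1-x_i)$, with the following property.*

*Let $\rho\in(0,\frac12)$, let $S$ be one of the $S_j$, and let $Q(y)$ be a real polynomial of degree at most $D$ in each variable, $D\ge1$. On the real points of $\Omega(\Delta,\rho)$, the integral $\int\mathbf 1_S(x,y)Q(y)\,dy$ is within $\rho\|Q\|$ of a $\rho^{-CD}\|Q\|$-controlled function.*

*Proof.* We integrate one variable at a time.

**Elimination.** Let $E_\ell$ be the product of the nonzero polynomials used to define the $S_j$. For $i=\ell,\dots,1$, let $P_i$ be the squarefree part of $y_i(1-y_i)E_i$, and put
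$$E_{i-1}=\operatorname{Res}_{y_i}(P_i,\partial P_i/\partial y_i).$$
This is a nonzero polynomial in $w=(x,y_1,\dots,y_{i-1})$, because $P_i$ is squarefree. Finally, put $\Delta=P_0=E_0\prod_ix_i(1-x_i)$.

The polynomial $E_{i-1}$ divides a power of $P_{i-1}$. Hence $|E_{i-1}|\ge\tau^C$ on $\Omega(P_{i-1},\tau)$ for $\tau<\frac12$. Let $P_i(w,\cdot)$ have degree $k$, leading coefficient $b(w)$ and roots $\alpha_1,\dots,\alpha_k$. Then $b$ divides $E_{i-1}$, and
$$E_{i-1}=\pm b^{2k-1}\prod_{j<j'}(\alpha_j-\alpha_{j'})^2 .$$
It follows in turn that, on this domain, $|b|\ge\tau^C$, the roots have modulus at most $\tau^{-C}$, and the roots are at least $\tau^C$ apart.

Set $\rho_0=\rho$, $s_i=\rho_{i-1}^C$, $\rho_i=s_i^C$ and $\Omega_i=\Omega(P_i,\rho_i)$, with $C$ large. For $w\in\Omega_{i-1}$, the roots are then $10s_i$-separated and have modulus at most $1/(10s_i)$. Moreover, the perforated disc
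$$W(w)=\{y\in\mathbb C:|y|<1/s_i,\ |y-\alpha_j|>s_i\text{ for all }j\}$$
satisfies $\{w\}\times W(w)\subset\Omega_i$, since $|P_i(w,y)|\ge|b|s_i^k$ on it.

**Truncation.** Let $I_\ell=\mathbf 1_SQ$ on the real points of $\Omega_\ell$. For real $w\in\Omega_{i-1}$, define
$$I_{i-1}(w)=\sum_{(\alpha,\alpha')}\int_{\alpha+2s_i}^{\alpha'-2s_i}I_i(w,y)\,dy.\tag{2}$$
The sum runs over consecutive real roots of $P_i(w,\cdot)$ in $[0,1]$, which include $0$ and $1$.

Nonreal roots come in conjugate pairs, so they are at least $5s_i$ from the real axis. Each segment in (2) therefore lies in $W(w)$, and (2) is well defined. The roots are simple, so $I_{i-1}$ is real-analytic whenever $I_i$ is.

Each step omits a set of length $O(s_i)$, and the exact partial integrals are bounded by $\|Q\|$. Thus $I_0$ differs from the exact integral by $O(\sum_is_i)\|Q\|\le\rho\|Q\|$.

Each germ of $I_\ell$ is $Q$ or $0$. Bernstein's growth inequality, applied in each variable, gives $|Q|\le(8/\rho_\ell)^{\ell D}\|Q\|$ on $\Omega_\ell$. All the $s_i$ and $\rho_i$ are fixed powers of $\rho$. It therefore suffices to prove that if $I_i$ is $B$-controlled, then $I_{i-1}$ is $(B/s_i)$-controlled.

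**Continuation.** Write $s=s_i$. Fix one summand of (2) and a path $\zeta:[0,1]\to\Omega_{i-1}$ that starts at a real point. The two roots of the summand continue along $\zeta$ as $\alpha(t)$ and $\alpha'(t)$. Define
$$U=\{(t,y):t\in[0,1],\ y\in W(\zeta(t))\}.$$
The holes of $W(\zeta(t))$ move continuously and never touch each other or the outer circle. So $U$ is a trivial bundle over $[0,1]$.

Hence there is a continuous family of paths $c_t$ in $W(\zeta(t))$, from $\alpha(t)+2s$ to $\alpha'(t)-2s$, with $c_0$ the real segment. The map $(t,\lambda)\mapsto(\zeta(t),c_t(\lambda))$ sends a square into $\Omega_i$. By the monodromy theorem, $I_i$ extends from the side $t=0$ to a continuous family of germs over this square.

For $w$ near $\zeta(t)$, integrate these germs in $y$ along $c_t$, adding short segments so that the endpoints follow the roots. This defines a holomorphic germ at $\zeta(t)$. By Cauchy's theorem, the germs for nearby $t$ agree. They therefore continue the summand along $\zeta$. The final value depends only on the homotopy class of $c_1$ in $W(\zeta(1))$, with endpoints fixed.

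**Growth.** Now let $\zeta$ have complexity at most $\kappa$. Let $U_1$ be the fiber of $U$ at $t=1$. Let $\Gamma\subset U$ be the arc that runs backward along $t\mapsto(t,\alpha(t)+2s)$, then along $c_0$, and then forward along $t\mapsto(t,\alpha'(t)-2s)$.

The path $c_1$ is homotopic to $\Gamma$ in $U$. This determines its class in $U_1$, because the inclusion $U_1\subset U$ is a homotopy equivalence.

By (F1), the triple $(U,U_1,\Gamma)$ has complexity $O_\kappa(1)$. For each class in (F3) that contains such a triple, fix in its representative one semi-algebraic path that lies in the final fiber and is homotopic to the arc. Pulling this path back shows that we may take $c_1$ to have complexity $O_\kappa(1)$. Its real and imaginary parts then have $O_\kappa(1)$ intervals of monotonicity, so its length is $O_\kappa(1/s)$.

The germ of $I_i$ at a point of $c_1$ is obtained from a real point by following $t\mapsto(\zeta(t),\alpha(t)+2s)$ and then part of $c_1$. This path has complexity $O_\kappa(1)$, so the integrand is $O_\kappa(B)$. The integral is therefore $O_\kappa(B/s)$, and (2) has a bounded number of summands. ∎

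### A.4 Charts That Avoid the Singular Set

**Lemma A.3.** *Let $\Delta$ be a nonzero real polynomial on $\mathbb R^m$, divisible by each $x_i(1-x_i)$, and let $\rho\in(0,\frac12)$. There are $O(\log^m(1/\rho))$ holomorphic maps $\psi:\mathbb D\to\Omega(\Delta,\rho^C)$ whose images $\psi([-1,1]^m)$ lie in $(0,1)^m$ and cover $\{x\in(0,1)^m:|\Delta(x)|\ge\rho\}$. Each $\psi$ is a rational affine map followed by one of finitely many fixed semi-algebraic maps.*

*Proof.* Apply (F5). In local coordinates, $\Pi$ is given by convergent algebraic power series. It is therefore holomorphic and semi-algebraic on a small complex polydisc. Rescale these polydiscs and use compactness of $\Pi^{-1}([0,1]^m)$.

We obtain finitely many such maps $\Pi_j$, holomorphic near $\overline{\mathbb D}$ and real at real points, whose images of $[-1,1]^m$ cover $[0,1]^m$. For each $j$ there is an exponent vector $\nu$ with
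$$|\theta^\nu|/C\le|\Delta(\Pi_j(\theta))|\le C|\theta^\nu|\qquad\text{on }\mathbb D .$$
If $\theta\in[-1,1]^m$ and $|\Delta(\Pi_j(\theta))|\ge\rho$, then $|\theta_i|\ge\rho/C$ whenever $\nu_i>0$.

In each such coordinate, cover this range by $O(\log(1/\rho))$ intervals $\pm[2^{-b-1},2^{-b}]$. In the other coordinates use $[-1,1]$. For each product box, let $\psi$ be the coordinatewise affine map from $[-1,1]^m$ onto the box, followed by $\Pi_j$.

For a dyadic interval, the affine image of the disc of radius $2$ lies in the annulus $2^{-b-2}\le|\theta_i|\le5\cdot2^{-b-2}$. So $\psi$ is defined and bounded on $\mathbb D$, and $|\Delta\circ\psi|>\rho^C$ there.

The set $\psi([-1,1]^m)$ is connected and avoids the boundary of the unit cube, on which $\Delta$ vanishes. Keep only the maps with $\psi(0)\in(0,1)^m$. ∎

### A.5 Construction of the Atlas

**Strata.** Let $g:(0,1)^m\to[0,1]^d$ be semi-algebraic. Apply Lemma A.2, with $\ell=n+1$, to the sets
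$$S_j=\{(\xi,y,s):\xi\in(0,1)^m,\ y\in[0,1]^n,\ 0\le s\le u_j(g(\xi),y)\},$$
and call the resulting polynomial $\Delta_g$. For $m=0$, put $\Delta_g=1$ and use a constant chart.

By (F1), $[0,1]^d$ is a finite union of images of such maps. Each remainder $g(\{\Delta_g=0\})$ has dimension less than $m$, so we can decompose it in the same way and recurse. We obtain a finite list of maps $g$ such that the sets
$$X(\rho)=\bigcup_gg\big(\{\xi:|\Delta_g(\xi)|\ge\rho\}\big)$$
increase to all of $[0,1]^d$ as $\rho\downarrow0$.

**Coverage.** Write $x\sim_\varepsilon x'$ if none of the sets $\{y:|u_j(x,y)-u_j(x',y)|>\varepsilon\}$ contains an open axis-parallel cube of side $\varepsilon$. This relation is semi-algebraic in $(x,x',\varepsilon)$. Put
$$\operatorname{dist}(x,x')=\max_j\|u_j(x,\cdot)-u_j(x',\cdot)\|_1 .$$
The two notions are related as follows.

- If $\operatorname{dist}(x,x')<\varepsilon^{n+1}$, then $x\sim_\varepsilon x'$.
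- If $x\sim_\varepsilon x'$ and $1/\varepsilon$ is an integer, then every grid cube that meets one of these sets is mixed for it. Hence $\operatorname{dist}(x,x')\le C\varepsilon$.

Define
$$\rho^*(\varepsilon)=\sup\{\rho\le\tfrac12:\text{ for every }x\text{ there is }x'\in X(\rho)\text{ with }x\sim_\varepsilon x'\}.$$
By Lemma A.1, the actions have a finite net for $\operatorname{dist}$ at every scale. Every finite set lies in some $X(\rho)$, so $\rho^*(\varepsilon)>0$. The function $\rho^*$ is semi-algebraic, so (F2) gives $\rho^*(\varepsilon)\ge\varepsilon^C$ for small $\varepsilon$.

Consequently, for $\rho=\delta^C\le\delta/2$ with $C$ large, every action is within distance $\delta$ of $X(\rho)$.

For this $\rho$, apply Lemma A.3 to each $\Delta_g$, and let the charts be the maps $\chi=g\circ\psi$. When $m<d$, ignore the extra coordinates. There are $O(\log^d(1/\delta))$ charts and they cover $X(\rho)$. This proves (a) and (c).

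**Approximation.** Fix a chart $g\circ\psi$, an index $j$ and a polynomial $Q$. We have $\psi(\mathbb D)\subset\Omega(\Delta_g,\rho')$ with $\rho'=\rho^C\le\delta/2$. Let $I$ be the controlled function that Lemma A.2 gives for $S_j$ and $\rho'$. Then $I\circ\psi$ is within $\delta\|Q\|/2$ of the integral in (b) on $[-1,1]^m$.

The germ of $I\circ\psi$ at $0$ continues along every path in the simply connected domain $\mathbb D$. It therefore defines a holomorphic function on $\mathbb D$, which agrees with $I\circ\psi$ on the real cube by real-analyticity.

The images under $\psi$ of radial segments have bounded complexity. So this holomorphic function is bounded by $\delta^{-CD}\|Q\|$. By (1), truncating at degree $K=O(D\log(1/\delta))$ adds an error of at most $\delta\|Q\|/2$. This proves (b). ∎

## B Sampling over an Atlas: Proof of Theorem 5.1

If $\gamma>1/64$, the regret is at most $2T=O_d(N\sqrt T)$. So assume $\gamma\le1/64$, which implies $1/\beta\le T$.

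### B.1 Regret Analysis

**Leverage.** Markov's inequality states that $\|q'\|_\infty\le K^2\|q\|_\infty$ on $[-1,1]$ for polynomials of degree less than $K$. Applying it in each coordinate shows that every $q\in\mathcal P$ satisfies $\sup_Z|q|\le2^d\max_{\operatorname{supp}\mu}|q|$. The support of $\mu$ has at most $A(3K^2)^d$ points. Hence $q(z)^2\le L^2\,\mathbb E_\mu q^2$, or equivalently $\phi(z)\phi(z)^\top\preceq L^2V(\mu)$.

Let $V^z=(1-\gamma)\phi(z)\phi(z)^\top+\gamma V(\mu)$, and let $\mathcal K$ be the convex hull of these matrices. This is the feasible set of the design step. Every $V\in\mathcal K$ satisfies
$$\gamma V(\mu)\preceq V\preceq L^2V(\mu).\tag{3}$$
Since $L^2/\gamma=1/\beta$, the function $\log\det$ varies by at most $N\log T$ on $\mathcal K$.

Put $\lambda_t(z)=\phi(z)^\top V_t^{-1}\phi(z)$. Then
$$1\le\lambda_t(z)\le1/\beta,\qquad\mathbb E_t\lambda_t(z_t)=N,\qquad\langle G_t,V_t\rangle=R_t+\beta N.$$
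The lower bound follows by Cauchy–Schwarz from $\langle e,\phi\rangle=1$ and $e^\top V_te=1$.

**Stability.** Let $V_t^*$ maximize $\Psi_t$ on $\mathcal K$, with value $\Psi_t^*$. Put $\|B\|_t=\|(V_t^*)^{-1/2}B(V_t^*)^{-1/2}\|_F$ and $\omega(s)=s-\log(1+s)$. First-order optimality and self-concordance of $-\log\det$ [Nes04, Theorem 4.1.7] give
$$\Psi_t(V)\le\Psi_t^*-\omega(\|V-V_t^*\|_t)\qquad(V\in\mathcal K).\tag{4}$$
In particular, $\|V_t-V_t^*\|_t\le2/T$, and so $V_t^*\preceq2V_t$. The dual norm $b_t$ of $G_t$ therefore satisfies
$$b_t\le2\|V_t^{1/2}G_tV_t^{1/2}\|_F\le2\big(\sqrt{\lambda_t(z_t)}+\beta\sqrt N\big)\le4\sqrt{\lambda_t(z_t)} .$$
It follows that $\eta b_t\le4\sqrt\gamma\le\frac12$.

For $0\le a\le\frac12$, we have $\sup_{s\ge0}(as-\omega(s))=-a-\log(1-a)\le a^2$. Thus (4) yields
$$\Psi_{t+1}^*\le\Psi_t^*+\eta\langle G_t,V_t^*\rangle+\eta^2b_t^2\le\Psi_t^*+\eta(R_t+\beta N)+\frac1T+16\eta^2\lambda_t(z_t).$$
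Sum over $t$ and use $\Psi_{T+1}(V^z)\le\Psi_{T+1}^*$. This gives
$$\mathbb E\Big[\sup_z\sum_t\langle G_t,V^z\rangle-\sum_tR_t\Big]\le\beta NT+\frac{N\log T+1}{\eta}+16\eta NT=O(N\sqrt T\log T).\tag{5}$$

**Optimism.** Define
$$\hat q_t(z)=\phi(z)^\top G_t\phi(z)=X_t(z)+\beta\lambda_t(z),\qquad X_t(z)=R_t\,\phi(z)^\top V_t^{-1}\phi(z_t).$$
We have $|X_t(z)|\le1/\beta$ and $\mathbb E_tX_t(z)^2\le\lambda_t(z)$. If $R_t$ were replaced by $q_t(z_t)$, the conditional mean of $X_t(z)$ would be exactly $q_t(z)$. Hence
$$|\mathbb E_tX_t(z)-q_t(z)|\le\tfrac2T\sqrt{\lambda_t(z)}\le2/\sqrt T .$$
Using $e^{-a}\le1-a+a^2$ for $|a|\le1$, we obtain
$$\mathbb E_t\exp\big(\beta\,(q_t(z)-\hat q_t(z)-2/\sqrt T)\big)\le1 .$$

Let $Z_0\supset\operatorname{supp}\mu$ be the grid of spacing $1/(K^2T)$, so that $\log|Z_0|=O_d(\log T)$. Put $\mathcal E=\max_{z\in Z_0}\sum_t(q_t(z)-\hat q_t(z))$. Summing the resulting supermartingales over $Z_0$ and applying Jensen's inequality gives
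$$\mathbb E\,\mathcal E\le2\sqrt T+\beta^{-1}\log|Z_0|=O_d(N\sqrt T\log T).\tag{6}$$
Since $|q_t|\le2$, every $z\in Z_0$ satisfies
$$\sum_t\langle G_t,V^z\rangle=\sum_t\big((1-\gamma)\hat q_t(z)+\gamma\,\mathbb E_\mu\hat q_t\big)\ge\sum_tq_t(z)-4\gamma T-\mathcal E.\tag{7}$$
By Markov's inequality, rounding a point to $Z_0$ changes each $q_t$ by at most $d/T$. Also $|F_t-q_t|\le2/T$ and $\gamma T=O_d(N\sqrt T)$. Combining (5), (6) and (7) proves the regret bound.

### B.2 Time Complexity

The algorithm stores only $H=\eta\sum_{s<t}G_s$ between rounds. Matrices in $\mathcal K$ have entries in $[-1,1]$. So rounding the entries of each $G_s$ to within $1/(8N^2T^3)$ changes $\Psi_t$ by at most $1/(8T^2)$.

The matrix $V(\mu)$ is rational, positive definite and of bit size polynomial in $N$. By (3), all magnitudes and condition numbers below are at most $2^{\operatorname{poly}(N,\log T)}$.

**Maximization Oracle.** For a rational symmetric matrix $B$, the function $z\mapsto\langle B,V^z\rangle$ is, on each cube, a polynomial of degree less than $2dK$ in $d$ variables. For fixed $d$, one can decide in polynomial time whether it reaches a rational threshold on a rational box [Ren92]. Bisecting first the threshold and then the box finds a rational $\varepsilon$-maximizer. The time is polynomial in $N$, the bit size of $B$ and $\log(1/\varepsilon)$.

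**The Design Step.** Let $\mathcal Y=\{Y:L^{-2}V(\mu)^{-1}\preceq Y\preceq\gamma^{-1}V(\mu)^{-1}\}$. For $V\in\mathcal K$,
$$\log\det V=\min_{Y\in\mathcal Y}\big(\langle Y,V\rangle-\log\det Y-N\big),$$
because the unconstrained minimizer $V^{-1}$ lies in $\mathcal Y$ by (3). By the minimax theorem, the optimum over designs $\pi$ supported on a closed set $Z'\subset Z$ is
$$\operatorname{OPT}(Z')=\min_{Y\in\mathcal Y}\Phi_{Z'}(Y),\qquad\Phi_{Z'}(Y)=\max_{z\in Z'}\langle H+Y,V^z\rangle-\log\det Y-N .$$

At any $Y$, the oracle's answer gives an affine minorant of the convex function $\Phi_Z$ that is $\varepsilon$-tight at $Y$. The ellipsoid method [GLS88] therefore computes $\operatorname{OPT}(Z)$ within $O(\varepsilon)$, using polynomially many oracle calls.

Let $Z'$ be the set of points returned by these calls. Every answer is also valid for $\Phi_{Z'}$, so the same run computes $\operatorname{OPT}(Z')$ within $O(\varepsilon)$. Hence $\operatorname{OPT}(Z')\ge\operatorname{OPT}(Z)-O(\varepsilon)$.

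Optimizing the weights on $Z'$ is an explicit concave program of polynomial size, which a second ellipsoid run solves within $\varepsilon$. Taking $\varepsilon$ to be a small multiple of $T^{-2}$ completes the design step. Sampling and updating take polynomial time as well. ∎

## C Regret and Time Complexity: Proofs of Theorems 6.1 and 6.2

**Lemma C.1.** *Suppose the actions are partitioned in advance into $M$ classes. Suppose that on each class the oscillation of $h_t$ is at most a random variable $w_t\in[0,2]$, determined in round $t$, with $\mathbb E_tw_t\le c/T$. Then*
$$\mathbb E\sup_x\sum_t(h_t(x)-f_t(x))=O\big(\sqrt{T\log(2M)}+c\big).$$

*Proof.* Fix a representative $x_0$ of a class, and put $Y_t=h_t(x_0)+w_t$. Every $x$ in the class satisfies
$$h_t(x)-f_t(x)\le Y_t-\mathbb E_tY_t+2c/T .$$
The terms $Y_t-\mathbb E_tY_t$ are bounded martingale differences. Apply Azuma's inequality and a union bound over the classes. ∎

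**Proof of Theorem 6.1.** Take the atlas of Theorem 4.1 with $\delta=1/((\sigma+1)T)$. Run Algorithm 1 with $K=\lceil CD\log(1/\delta)\rceil$. When it selects $z=(a,\theta)$, play $\chi_a(\theta)$, and let $F_t(z)=f_t(\chi_a(\theta))$. Here $N=O((D\log^2T)^d)$.

Let $Q_t$ approximate $p_t$ within $1/T$, so that $\|Q_t\|\le\sigma+1$. Replacing $p_t$ by $Q_t$ changes $F_t$ by at most $1/T$. By Theorem 4.1(b) and $\|v_t\|_1\le1$, the result is within $1/T$ of $\mathcal P$. So Theorem 5.1 applies.

By Theorem 4.1(a) and $p_t\le\sigma$,
$$\sup_x\sum_tf_t(x)\le\sup_z\sum_tF_t(z)+\sigma\delta T\le\sup_z\sum_tF_t(z)+1 .$$
Finally, apply Lemma C.1 to the classes of Lemma A.1, with $\varepsilon=1/T$ and $w_t=w(y_t)$. It shows that passing from mean rewards to realized rewards costs $O(\sqrt{T\log T})$. The total regret is $O(N\sqrt T\log T)$, and the time and memory bounds follow from Theorems 4.1(c) and 5.1. ∎

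**Proof of Theorem 6.2.** Let $P_s$ be the polynomial attached to the cell containing $s\in\mathbb R^k$. Then
$$f_t(x)=\Big(\frac{\sigma^2}{2\pi}\Big)^{k/2}\int_{\mathbb R^k}P_s(x)\exp\Big(-\frac{\sigma^2}2\sum_{i=1}^k(s_i-s_t(x)_i)^2\Big)\,ds ,$$
which is an entire function of $x$.

Use the single chart $x=(\mathbf 1+\theta)/2$. For $\theta\in\mathbb D$, we have $|x_i|\le\frac32$ and $\|\operatorname{Im}s_t(x)\|^2\le kd$. Therefore $|f_t(x)|\le(3/2)^qe^{\sigma^2kd/2}$. By (1), Theorem 5.1 applies with $A=1$ and $K=O_d(q+k\sigma^2+\log T)$. That theorem already allows noisy payoffs.

It remains to pass to realized rewards. Partition the actions into cubes of side $\varepsilon$. A given hyperplane meets the image of a given cube under $x\mapsto s_t(x)+g_t$ with probability at most $\sigma\sqrt{kd}\,\varepsilon$. If no hyperplane does, $h_t$ oscillates by at most $q\varepsilon$ on the cube. The expected oscillation is thus at most $(q+2\kappa\sigma\sqrt{kd})\varepsilon$.

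Choose $1/\varepsilon=\lceil(1+q+2\kappa\sigma\sqrt{kd})T\rceil$. Lemma C.1 bounds the additional regret by $O_d(\sqrt{T\log(1/\varepsilon)})$, which is within the stated bound. ∎

## D Necessity of Smooth Noise: Proofs of Theorem 6.3 and Corollary 6.4

Part (a) uses the hidden-bump argument for continuum-armed bandits [Kle04]. Part (b) encodes a clique in pairs of coordinates, as in [Cha10]. In both parts the bumps are planted in the noise density.

**A Threshold Gadget.** Let $B(s)=(4s(1-s))^{r+2}$ on $[0,1]$, and let $B=0$ elsewhere. For $i\in[M]$, put
$$W_i(x)=\varepsilon B(Mx-i+1),\qquad\varepsilon=cM^{-(r+1)} .$$
Choose the rational constant $c=c(r)\le\frac14$ so that the derivatives of $W_i$ of orders $1,\dots,r+1$ are at most $\frac14$ in absolute value. The function $W_i$ is supported on $[(i-1)/M,i/M]$ and attains its maximum $\varepsilon$ at the midpoint.

The adversary flips a fair sign $\tau$ and selects the density $1+\tau W_i'$. For a threshold $y$ drawn from it, put $\xi_i(x)=\tau\operatorname{sgn}(x-y)$. Then
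$$\mathbb E\,\xi_i(x)=\mathbb E\big[\tau\,(2x+2\tau W_i(x)-1)\big]=2W_i(x).$$
These densities, and products of two of them, are $(2,r)$-smooth.

**Proof of Theorem 6.3(a).** Take $M=\lceil4T^{1/(2r+3)}\rceil$, so that $\varepsilon^2T/M\le1/16$. In environment $i$, the rewards are independent copies of $\xi_i/2$. Playing $x$ returns $\frac12$ with probability $\frac12+W_i(x)$, and $-\frac12$ otherwise. Environment $0$ has $W=0$.

Let $N_i$ count the plays in the $i$th open interval. Some $i$ has $\mathbb E_0N_i\le T/M$. By the chain rule, the relative entropy of the transcript in environment $0$ with respect to environment $i$ is at most $4\varepsilon^2T/M\le\frac14$.

Pinsker's inequality gives $\mathbb E_iN_i\le3T/4$. The regret in environment $i$ is therefore at least $\varepsilon T/4=\Omega(T^{(r+2)/(2r+3)})$. ∎

**Proof of Theorem 6.3(b).** Let a graph on $[M]$ be given, and let $E\ne\emptyset$ be its set of ordered adjacent pairs. In each round, choose coordinates $j<j'$ and a pair $(i,i')\in E$ uniformly. Using independent gadgets, set
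$$h_t(x)=\tfrac12\,\xi_i(x_j)\,\xi_{i'}(x_{j'}).$$
Averaged over all these choices, the reward is
$$f(x)=\frac{2}{\binom d2|E|}\sum_{j<j'}\ \sum_{(i,i')\in E}W_i(x_j)W_{i'}(x_{j'}) .$$

An action names $d$ vertices, through the intervals containing its coordinates. Each inner sum is at most $\varepsilon^2$, and it vanishes unless the two named vertices are adjacent.

Suppose the graph has a $d$-clique. The corresponding midpoints make every inner sum equal to $\varepsilon^2$. Compared with that action, any action that does not name a clique loses $\Omega(\varepsilon^2/M^2)=\Omega(M^{-(2r+4)})$ per round.

Simulate the learner for $T=\lceil CM^{(2r+4)/a}\rceil$ rounds, and accept if one of its actions names a clique. For large $C$, the regret bound forces acceptance with probability at least $2/3$ when a clique exists. The simulation never accepts otherwise.

The densities are piecewise polynomial with rational coefficients, so the digits of the thresholds can be generated as the learner reads them. The total time is $\tilde O(T^{1+b})$. ∎

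The same argument applies to the rewards $x_{d+1}(\frac12+h_t(x))$ in dimension $d+1$. These are nonnegative and piecewise linear, as in [MBB26].

**Proof of Corollary 6.4.** If every $\sigma_r$ is finite, Jackson's theorem gives $D=O_r(T^{1/r})$ for every $r$. So we may take $D=T^{o(1)}$, and Theorem 6.1 gives statement 3. Statement 3 implies statement 2.

If some $\sigma_r$ is infinite, let $r$ be the last index with a finite bound. All $(2,r)$-smooth densities are then allowed, and Theorem 6.3(a) rules out statement 2. ∎
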